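# Limits of Penalty Tuning in Distributed ADMM for Consensus Optimization with Node Error

Claude

*Autonomous unpublished manuscript*

**Abstract**—When the nodes running distributed ADMM exchange noisy estimates, a fixed penalty parameter leaves a steady state error. Lowering the penalty during the run has been proposed as a remedy, on the evidence of least squares experiments. We determine how much such tuning can achieve. Consider $N$ nodes, $E$ links, algebraic connectivity $\lambda_2$, smooth strongly convex local objectives on $\mathbb R^n$ with condition number $\kappa$, and i.i.d. node error of variance $\sigma^2$. For all large $K$, the smallest worst-case mean squared error after $K$ iterations has order $\kappa nE\sigma^2/(\lambda_2K)$. The lower bound assumes log-concave error, $n\ge10$, and a condition on $\kappa$. This condition holds on every connected network if $\kappa\ge N$, and on paths, cycles, grids, hypercubes and complete networks if $\kappa\ge2$. The bound covers every sequence of network-wide penalties, combined with every convex averaging of the iterates. When $n$ is large in terms of $K$, it also covers adaptive tuning. In contrast, quadratic objectives admit error $O(n(N+\kappa)\sigma^2/K)$ for large $K$ on every connected network. On a cycle with fixed $\kappa\ge2$, they are therefore easier by a factor of order at least $N^2$.

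**Index Terms**—ADMM algorithm, consensus optimization, node error, parameter tuning, lower bound.

## I. Introduction

Many estimation and learning tasks over networks take the form

$$\min_{\tilde x\in\mathbb R^n}\ \sum_{i=1}^N f_i(\tilde x),\tag{1}$$

where node $i$ knows only $f_i$ and talks only to its neighbors. The Alternating Direction Method of Multipliers (ADMM) [1] has a decentralized form with a single penalty parameter $c$. With exact messages, it converges linearly for smooth strongly convex objectives [2].

Inexact messages have been studied for estimation and averaging [3], [4], for quantized updates [5], and for unreliable agents [6]. Majzoobi, Lahouti and Shah-Mansouri [7] treat additive random node error and bound the steady state error from both sides for fixed $c$. They also propose starting with a penalty chosen for speed and reducing it later, and they test this policy on least squares. Their lower bound vanishes as $c\to0$. It therefore leaves open how accurate a tuned algorithm can be after a given number of iterations.

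For quadratic problems, the schedule matters a great deal. Rajagopal and Wainwright [8] study average consensus with node noise and a particular step size proportional to $1/k$. They find an error inversely proportional to the spectral gap. Standard tools of stochastic approximation overcome this kind of ill-conditioning: iterate averaging [9] removes it, and step decay [10] reduces it to a logarithm. One might thus expect good tuning to make noisy ADMM nearly insensitive to the network.

For nonquadratic objectives, noise also creates a bias. This is known for stochastic gradient descent with constant step size, both centralized [11] and decentralized [12], and it underlies lower bounds for federated averaging [13]. Spectral lower bounds for gradient tracking are given in [14], again for constant steps. Lower bounds for centralized stochastic gradient descent with general steps, such as [15], design the noise together with the objective. In our setting the noise is prescribed, the objective must split over the nodes, and an arbitrary penalty sequence need not give a stable iteration. We are not aware of an earlier lower bound with the sharp network dependence that holds for all penalty sequences.

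In this work we find the order of the best error that tuning and averaging can guarantee over a long horizon. The main result is the lower bound, which assumes log-concave error, $n\ge10$, and condition (5) below. For each large horizon we construct one problem on which every policy pays both the condition number and the inverse spectral gap. In sufficiently high dimension, this remains true for a policy chosen after seeing all the errors. The proof compares two nearby problems, in the manner of Le Cam. It absorbs differences between runs into shifts of the noise, an idea used in privacy amplification by iteration [16]. The matching upper bound adapts last-iterate arguments from [17], [18].

Section II describes the model and the known bounds. Section III states our results, Section IV evaluates them on specific networks, and Section V concludes. Proofs are in the appendices.

## II. Preliminaries

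The network is a connected undirected graph with $N\ge2$ nodes and $E$ links. Node $i$ has degree $d_i$, and $\bar d=2E/N$. Let $D$ be the degree matrix, $L$ the Laplacian and $Q=2D-L$ the signless Laplacian. The eigenvalues of $L$ are $0<\lambda_2\le\dots\le\lambda_N$, and $L^+$ is its pseudoinverse. These matrices act on stacked vectors through a Kronecker product with the identity. We write $\|x\|_B^2=x^TBx$ and $f(x)=\sum_if_i(x_i)$. The vector $x^*$ stacks $N$ copies of the solution of (1).

We study Algorithm 2 of [7] with penalty $c_k$ in iteration $k$. Starting from $\hat x^0=\alpha^0=0$, it computes, for $k=1,\dots,K$,

$$\nabla f(x^k)+\alpha^{k-1}+2c_kDx^k=c_kQ\hat x^{k-1},\tag{2a}$$

$$\hat x^k=x^k+e^k,\tag{2b}$$

$$\alpha^k=\alpha^{k-1}+c_kL\hat x^k.\tag{2c}$$

Here $\hat x_i^k$ is the message of node $i$ and $e_i^k$ is its node error.

A *policy* $(c,\omega)$ consists of penalties $c_1,\dots,c_K>0$ and weights $\omega_1,\dots,\omega_K\ge0$ that sum to one. Its output is $\bar x=\sum_k\omega_kx^k$. The penalties need not be monotone, and no upper limit is imposed on them. The policy proposed in [7] uses two penalty values and $\omega_K=1$.

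**Assumption 1.** Each $f_i$ is $m$-strongly convex and has an $M$-Lipschitz gradient. All entries of $x^*$ and $\nabla f(x^*)/m$ lie in $[-R,R]$, where $R>0$ is fixed.

We denote this class of problems by $\mathcal F$ and set $\kappa=M/m$. The radius $R$ affects only how large $K$ must be in our results.

**Assumption 2.** The entries of $e^1,e^2,\dots$ are i.i.d. with mean zero and variance $\sigma^2>0$.

For the lower bounds we also require these entries to have a log-concave density. This includes Gaussian error and the uniform error used in [7].

**Theorem 1 ([7]).** Let Assumptions 1 and 2 hold and let $c_k\equiv c$. Then $\mathbb E\|x^k-x^*\|^2$ is bounded uniformly over $k$ and $\mathcal F$, and

$$\frac{8nEc^2\sigma^2}{(M+2cd_{\max})^2}\le\limsup_{k\to\infty}\mathbb E\|x^k-x^*\|^2\le\frac{(4+3\delta)\,2cnE\sigma^2}{\delta(m+2cd_{\min})},$$

where $1/(1+\delta)$ is the contraction factor of [2].

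*Proof:* See [7, Appendices A and B]. ∎

## III. Tuned Distributed ADMM in Presence of Node Error

We first give a guarantee for a decreasing penalty, without averaging. Let $\mu=\lambda_2/M$ and $T=\lceil K/2\rceil$, and set

$$c_k=\frac1{\mu k}\quad(k\le T),\qquad c_k=c_T\,\frac{K+1-k}{K-T}\quad(k>T).\tag{3}$$

**Theorem 2.** Under Assumptions 1 and 2, for all sufficiently large $K$, schedule (3) satisfies

$$\sup_{f\in\mathcal F}\mathbb E\|x^K-x^*\|^2\le19\,\frac{\kappa nE\sigma^2}{\lambda_2K}.\tag{4}$$

*Proof:* See Appendix A. ∎

The lower bound is stated in terms of a unit vector $\phi\in\mathbb R^N$ with $\sum_i\phi_i=0$ and

$$\kappa\ge\max\big\{2,\ N\|\phi\|_\infty^2,\ d_{\max}/\bar d\big\}.\tag{5}$$

**Theorem 3.** There is an absolute constant $\gamma>0$ with the following property. Let Assumption 2 hold with a log-concave density, let $n\ge10$, and let $\phi$ satisfy (5). For every $K\ge K_0$ there is a twice continuously differentiable $f\in\mathcal F$ such that

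$$\inf_{(c,\omega)}\mathbb E\|\bar x-x^*\|^2\ge\gamma\,\frac{\kappa nE\sigma^2}{(\phi^TL\phi)\,K}.\tag{6}$$

The threshold $K_0$ depends only on the network, $\phi,m,M,\sigma$ and $R$.

*Proof:* See Appendix B. ∎

Taking $\phi$ to be an eigenvector for $\lambda_2$ matches the two bounds.

**Corollary 1.** Suppose the hypotheses of Theorem 3 hold with $L\phi=\lambda_2\phi$. For all sufficiently large $K$,

$$\gamma\,\frac{\kappa nE\sigma^2}{\lambda_2K}\le\inf_{(c,\omega)}\sup_{f\in\mathcal F}\mathbb E\|\bar x-x^*\|^2\le19\,\frac{\kappa nE\sigma^2}{\lambda_2K}.$$

If $\kappa\ge N$, condition (5) holds on every connected network.

*Remark 1.* The problem in Theorem 3 depends on $K$ but not on the policy. Knowing the objective functions therefore does not help in choosing the penalties. The constant $\gamma$ given by our proof is very small, so the result identifies the order of the error and is not a numerical estimate.

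*Remark 2.* The idea behind the proof is as follows. A small penalty $c$ makes the estimates fluctuate by about $\sigma\sqrt{c\bar d/m}$. A feature of the objectives of width $w$ is thus seen only while $c\lesssim mw^2/(\bar d\sigma^2)$. To carry its effect across the network, the penalties used during that time must sum to about $M/\lambda_2$. Both requirements can be met in $K$ iterations only if $w^2\gtrsim\kappa\bar d\sigma^2/(\lambda_2K)$.

In practice, penalties are often adapted to observed residuals [1]. On each sample path, any adaptive rule produces some policy $(c,\omega)$. The next theorem covers all such rules by moving the infimum inside the expectation.

**Theorem 4.** Under the hypotheses of Theorem 3, fix $K\ge K_0$. For all sufficiently large $n$, there is $f\in\mathcal F$ such that

$$\mathbb E\Big[\inf_{(c,\omega)}\|\bar x-x^*\|^2\Big]\ge\gamma\,\frac{\kappa nE\sigma^2}{(\phi^TL\phi)\,K}.$$

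*Proof:* See Appendix C. ∎

Least squares problems do not show this obstruction. The following proposition carries the methods of [9] and [10] over to iteration (2).

**Proposition 1.** Let Assumptions 1 and 2 hold. The following bounds hold as $K\to\infty$, uniformly over quadratic $f\in\mathcal F$.

(i) A fixed penalty $c\le m/(2d_{\max})$ with weights $\omega_k=1/K$ gives

$$\mathbb E\|\bar x-x^*\|^2\le(5+o(1))\,\frac{n(N+\kappa)\sigma^2}{K}.$$

(ii) With $J=\lceil\log_2(\kappa\lambda_N/\lambda_2)\rceil$, there is a nonincreasing schedule such that

$$\mathbb E\|x^K-x^*\|^2\le(2+o(1))\,\frac{(J+1)\kappa nN\sigma^2}{K}.$$

*Proof:* See Appendix D. ∎

## IV. Evaluation over Specific Networks

We evaluate the bounds in closed form. On a path or a cycle, $\lambda_2$ has a cosine eigenvector with $N\|\phi\|_\infty^2\le2$, and $d_{\max}\le2\bar d$. Both properties pass to Cartesian products, which include grids, tori and hypercubes. Condition (5) then reduces to $\kappa\ge2$.

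On a $d$-regular network, the cosine vector of the path satisfies (5) for $\kappa\ge2$, and $\phi^TL\phi\le2d$. Theorems 2 and 3 therefore also match whenever $\lambda_2/d$ is bounded below, as on complete networks and regular expanders.

Table I gives the optimal worst-case error per node and coordinate, in units of $\sigma^2/K$. It assumes $\kappa\ge2$, $n\ge10$, log-concave error and large $K$.

**Table I**

| Network | All of $\mathcal F$ | Quadratic objectives |
|---|---|---|
| Path or cycle | $\Theta(\kappa N^2)$ | $O(1+\kappa/N)$ |
| Square grid or torus | $\Theta(\kappa N)$ | $O(1+\kappa/N)$ |
| Hypercube | $\Theta(\kappa\log N)$ | $O(1+\kappa/N)$ |
| Complete network or regular expander | $\Theta(\kappa)$ | $O(1+\kappa/N)$ |

A separation remains when averaging is not allowed. On a cycle with fixed $\kappa$, tuning alone achieves $O(\log N)$ on quadratics by Proposition 1(ii). On $\mathcal F$, no tuning improves on order $N^2$.

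## V. Conclusions

Under the hypotheses of Corollary 1, the best long-horizon error of tuned ADMM with node error has order $\kappa nE\sigma^2/(\lambda_2K)$, and a simple decreasing penalty attains it. Nonmonotone penalties and convex averaging can improve only the constant. The same holds for adaptive tuning in sufficiently high dimension. The much larger gains available on least squares therefore do not extend uniformly to smooth strongly convex objectives.

Our lower bound concerns iteration (2) with a penalty common to all nodes. Link-dependent penalties, short horizons, dimensions below ten and the sharp constant remain open.

## Appendix A: Proof of Theorem 2

In this appendix and Appendix D, the size of a random vector is its root mean square norm, denoted $\|\cdot\|_{\rm rms}$. Implied constants do not depend on $f$, $k$ or $K$.

Translate $x$ and $\alpha$, and subtract an affine function from $f$, so that $x^*=0$, $\nabla f(0)=0$ and $f(0)=0$. Iteration (2) keeps its form. Its initial state is now bounded, and every $\alpha^k$ lies in the range of $L$. Put $\Sigma=2nE\sigma^2$.

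**Boundedness.** With $\alpha'=\alpha^{k-1}+c_kLx^k$, equation (2a) reads

$$\nabla f(x^k)+\alpha'+c_kQ(x^k-\hat x^{k-1})=0.$$

Take the inner product with $2c_kx^k$. Since $\langle\nabla f(x^k),x^k\rangle\ge0$,

$$\|\alpha'\|_{L^+}^2+c_k^2\|x^k\|_Q^2\le\|\alpha^{k-1}\|_{L^+}^2+c_k^2\|\hat x^{k-1}\|_Q^2 .$$

Replacing $(\alpha',x^k)$ by $(\alpha^k,\hat x^k)$ adds $2\Sigma c_k^2$ to the expectation of the left side. The penalties are nonincreasing and $\sum_kc_k^2=O(1)$. Hence $\alpha^{k-1}$ and $c_kQ\hat x^{k-1}$ are $O(1)$. By (2a), so are $x^k$ and $\hat x^k$.

Let $\Phi(\alpha)=f^*(-\alpha)$, where $f^*$ is the convex conjugate. This function is $1/M$-strongly convex, has a $1/m$-Lipschitz gradient, and has minimum $\Phi(0)=0$. Equation (2a) now gives

$$x^k=-\nabla\Phi(\alpha^{k-1})+O(c_k).\tag{7}$$

Let $z$ lie in the range of $L$ and be determined by $e^1,\dots,e^{k-1}$. Expanding (2c) and using (7), we get

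$$\mathbb E\|\alpha^k-z\|_{L^+}^2\le\mathbb E\|\alpha^{k-1}-z\|_{L^+}^2-2c_k\mathbb E\langle\nabla\Phi(\alpha^{k-1}),\alpha^{k-1}-z\rangle+c_k^2(\Sigma+\epsilon_k),\tag{8}$$

where $\epsilon_k=O(\|\alpha^{k-1}-z\|_{\rm rms}+\|\alpha^{k-1}\|_{\rm rms}^2+c_k^2)$.

**First half.** Let $W_k=\mathbb E\|\alpha^k\|_{L^+}^2$. On the range of $L$ we have $\langle\nabla\Phi(\alpha),\alpha\rangle\ge\mu\|\alpha\|_{L^+}^2$. For $k\le T$, inequality (8) with $z=0$ therefore yields

$$k^2W_k\le(k-1)^2W_{k-1}+\mu^{-2}(\Sigma+\epsilon_k).$$

Since $\epsilon_k=O(1)$, we obtain $W_k=O(1/k)$. Then $\epsilon_k=O(k^{-1/2})$, so $W_T\le(\Sigma+o(1))/(\mu^2T)$.

For $k>T$, inequality (8) gives $W_k\le W_{k-1}+O(K^{-2})$, and hence $W_k=O(1/K)$. In the second half, we may thus replace $\Sigma+\epsilon_k$ by a common $\Sigma'=\Sigma+o(1)$ whenever $z=0$ or $z=\alpha^j$ with $T\le j<k$.

**Second half.** Define

$$\varphi_k=\mathbb E\Phi(\alpha^{k-1}),\qquad S_k=\sum_{t=k}^Kc_t,\qquad\bar\varphi_k=\frac1{S_k}\sum_{t=k}^Kc_t\varphi_t .$$

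Sum (8) over $k>T$ with $z=0$ and use convexity. Since $S_{T+1}\sim1/(2\mu)$ and $\sum_{t>T}c_t^2\sim1/(3\mu^2T)$, this gives

$$\bar\varphi_{T+1}\le(4/3+o(1))\,\Sigma c_T.$$

Summing instead from $k$ to $K$ with $z=\alpha^{k-1}$ gives $\bar\varphi_k-\varphi_k\le\Sigma'c_k/2$. For $T<k<K$ it follows that

$$\bar\varphi_{k+1}-\bar\varphi_k=\frac{c_k}{S_{k+1}}(\bar\varphi_k-\varphi_k)\le\frac{\Sigma'c_T}{K-T}\cdot\frac{K+1-k}{K-k}.$$

Therefore $\varphi_K=\bar\varphi_K\le(7/3+o(1))\Sigma c_T$. Finally, (7) and $\|\nabla\Phi\|^2\le2\Phi/m$ give (4) with the constant $56/3+o(1)$. ∎

## Appendix B: Proof of Theorem 3

Here $C$ and the constants in $O(\cdot)$ depend only on the network, $\phi,m,M,\sigma$ and $R$. They do not depend on $K$, $n$ or the policy.

We use two standard facts [19, Section 5]. A nontrivial linear combination of independent log-concave variables is log-concave. A log-concave density on $\mathbb R$ with variance $s^2$ is bounded by $1/s$. Such a density is unimodal, so its total variation distance from its translate by $t$ is at most $|t|/s$.

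### 1) Two problems in dimension five

Set

$$\varepsilon=10^{-3},\quad\tau=\varepsilon^4,\quad p=\tfrac54m,\quad h=\tfrac34M,\quad r_i=d_i/\bar d,\quad\beta=\sqrt{\varepsilon pN/h}\;\phi,$$

$$\rho=\frac{\beta^TL\beta}{2E},\qquad w^2=\frac{\sigma^2\tau^2}{10\rho K},\qquad w_i=w\sqrt{r_i},\qquad\Delta=\frac{\varepsilon^2w}{500}.$$

Condition (5) gives $\beta_i^2\le1/600$ and $p(1+\varepsilon r_i)\le h$. Also $\rho\le2\|\beta\|_\infty^2\le1$. Substitution shows that, for an absolute constant $\gamma_0>0$,

$$N\Delta^2=\gamma_0\,\frac{\kappa E\sigma^2}{(\phi^TL\phi)K}.\tag{9}$$

Use coordinates $(y,z,u,v)\in\mathbb R\times\mathbb R^2\times\mathbb R\times\mathbb R$, and let $z^\circ=(R,0)$. The first problem is quadratic:

$$q_i=\frac{p(1+\varepsilon r_i)}2y^2+\frac p2\|z-z^\circ\|^2+\frac p2u^2+\frac h2\big(v-\beta_i(y+u)\big)^2 .$$

The second is $g_i=q_i+b_i$, where

$$b_i=-\varepsilon pw_i^2\,\psi\Big(\frac{\sqrt{r_i}\,y}{w_i},\frac{z-z^\circ}{w_i}\Big),\qquad\psi(t)=\frac{t_1(1-\|t\|^2)_+^3}{100}\quad(t\in\mathbb R^3).$$

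We write $q,g,b$ for the corresponding functions of the stacked variable, $H_i=\nabla^2q_i$ and $H=\nabla^2q$.

*Curvature.* The function $\psi$ is twice continuously differentiable. For $r=\|t\|\le1$,

$$100\nabla\psi=(1-r^2)^2\big[(1-r^2)I-6tt^T\big](1,0,0)^T,$$

$$100\|\nabla^2\psi\|\le18r(1-r^2)^2+24r^3(1-r^2)\le10.$$

The bracketed matrix has eigenvalues $1-r^2$ and $1-7r^2$, so $\|\nabla\psi\|\le1/100$. The quadratic form of $H_i$ dominates $\varepsilon p(r_iy^2+\|z\|^2)$. Hence

$$0.9H_i\preceq\nabla^2g_i\preceq1.1H_i,\qquad\|\nabla b_i\|_{H_i^{-1}}^2\le10^{-4}\varepsilon pw_i^2\,\mathbf 1\{\|z-z^\circ\|<w_i\}.\tag{10}$$

The form of $H_i$ is a diagonal form with entries in $[p,h]$, composed with a shear. The shear and its inverse have squared norm at most $(1+\sqrt2|\beta_i|)^2\le1.12$. Since $0.9p/1.12\ge m$ and $1.1\cdot1.12h\le M$, the Hessians of both problems lie between $mI$ and $MI$.

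*Solutions.* The minimizer of $\sum_iq_i$ is $(0,z^\circ,0,0)$. For $\sum_ig_i$, use $\sum_i\beta_i=0$, $h\|\beta\|^2=\varepsilon pN$ and $\sum_ir_i=N$. Its gradient vanishes at $z=z^\circ$, $v=0$, $y=\theta w$, $u=-\varepsilon y/(1+\varepsilon)$, provided $|\theta|<1$ and

$$\Big(1+\varepsilon+\frac\varepsilon{1+\varepsilon}\Big)\theta=\frac\varepsilon{100}(1-\theta^2)^2(1-7\theta^2).$$

This equation has a root in $(\varepsilon/101,\varepsilon/100)$. The local gradients at this point are $O(w)$, so both problems satisfy Assumption 1 for large $K$.

For a stacked vector $x$, let $U(x)$ be the average of its $N$ coordinates of type $u$. We have

$$U(x_q^*)=0,\qquad|U(x_g^*)|>4\Delta,\qquad\|x\|^2\ge NU(x)^2.\tag{11}$$

Say that a run *fails* if its output has squared error at least $N\Delta^2$. We will prove that, for $K\ge K_0$ and every policy,

$$\Pr(\text{the run on }q\text{ fails})+\Pr(\text{the run on }g\text{ fails})\ge\tfrac12.\tag{12}$$

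Fix a policy, and let $(x^k,\hat x^k,\alpha^k)$ be its run on $q$. Put $\eta=\tau p/(4d_{\max})$. Call iteration $k$ *short* if $c_k\le\eta$ and *long* otherwise. Define

$$\ell_k=\min\{c_k,\eta\},\qquad\ell_{K+1}=0,\qquad\xi^k=\nabla b(x^k).$$

### 2) The perturbation is rarely seen

We show that

$$\mathbb E\sum_{k\text{ short}}c_k\|\xi^k\|_{H^{-1}}^2\le6\cdot10^{-4}\,\frac{\varepsilon\tau p^2w^2N}{\bar d\rho},\qquad\mathbb E\sum_k(\ell_k+\ell_{k+1})\|\xi^k\|=O(w).\tag{13}$$

In the run on $q$, the two $z$ coordinates evolve independently, and each is an affine function of its own errors. Their variances agree. We consider one of them.

If a shift $\delta e$ of the errors changes an affine function $X$ by $\delta X$, the Cauchy–Schwarz inequality gives

$$\operatorname{Var}X\ge\sigma^2(\delta X)^2/\|\delta e\|^2.\tag{14}$$

Any prescribed changes $\delta\hat z^t$ of the messages, with $\delta\hat z^0=0$, are produced by the shift $\delta e^t=\delta\hat z^t-\delta z^t$, where

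$$\delta z^t=(pI+2c_tD)^{-1}\Big(c_tQ\,\delta\hat z^{t-1}-L\sum_{l<t}c_l\,\delta\hat z^l\Big).\tag{15}$$

Fix a node $i$, and let $P_i^k=\Pr(\|z_i^k-z^\circ\|<w_i)$. If each coordinate of $z_i^k$ has variance $V_i^k>0$, the density bound gives $P_i^k\le\pi w_i^2/V_i^k$.

*Short iterations.* Let $S=\tau p/d_i\ge4\eta$. Suppose $k$ is short and $\sum_{t<k}c_t\ge S$. Let $t_0$ be the largest index with $\sum_{t=t_0}^{k-1}c_t\ge S$. Raise the message of node $i$ by one at each time $t_0<t<k$. At time $t_0$, raise it by the amount in $(0,1]$ that makes $\sum_{t<k}c_t\delta\hat z_i^t=S$. Leave all other messages before time $k$ unchanged.

Column $i$ of either $L$ or $Q$ has norm at most $\sqrt2d_i$. Equation (15) therefore gives $\delta z^t=0$ for $t\le t_0$, and

$$\|\delta z^t\|\le\sqrt2\tau\quad(t_0<t<k),\qquad|\delta z_i^k|\ge\frac{d_i(S-c_k)}{p+2c_kd_i}\ge\frac{3\tau/4}{1+\tau/2}.$$

Only errors before time $k$ affect $z_i^k$, and their shift has squared norm at most $(k-t_0)(1+\sqrt2\tau)^2$. By (14),

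$$V_i^k\ge\frac{\sigma^2\tau^2}{2(k-t_0)},\qquad\text{so}\qquad P_i^k\le\frac{r_i(k-t_0)}{\rho K}.$$

For $0\le t<K$, let $I_t=\{k:\ t<k\le K,\ \sum_{t<l<k}c_l<S\}$. This set is an interval, and

$$\sum_{k\in I_t}(\ell_k+\ell_{k+1})\le2S+3\eta\le3S.$$

The iterations for which $t_0$ does not exist lie in $I_0$. Every other $k$ belongs to exactly $k-t_0$ of the sets $I_1,\dots,I_{K-1}$. Exchanging the order of summation gives

$$\sum_{k\text{ short}}(\ell_k+\ell_{k+1})P_i^k\le\frac{3\tau p}{d_i}\Big(1+\frac{r_i}\rho\Big).\tag{16}$$

Multiply by $10^{-4}\varepsilon pw_i^2$ and sum over $i$. With (10) and $\rho\le1$, this proves the first part of (13).

*Long iterations.* If $k\ge2$ is long, shift the error of one neighbor of $i$ at time $k-1$ by one. Then

$$\delta z_i^k=\frac{c_k+c_{k-1}}{p+2c_kd_i}\ge\frac{\eta}{p+2\eta d_i}.$$

Hence $P_i^k=O(w^2)=O(1/K)$. Together with (16), this gives $\sum_k(\ell_k+\ell_{k+1})P_i^k=O(1)$. The second part of (13) now follows from (10).

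### 3) Coupling the two runs

We construct a run on $g$ whose messages are $\hat x^k+s^k$ and whose multipliers are $\alpha^k+a^k$. Set $s^0=a^0=0$ and $a^k=a^{k-1}+c_kLs^k$, so that $a^k$ lies in the range of $L$.

At a long iteration, take $s^k=-c_k^{-1}L^+a^{k-1}$. This makes $a^k=0$. At a short iteration, let $s^k$ solve

$$\nabla g(x^k+s^k)-\nabla q(x^k)+a^{k-1}+c_kLs^k=0.\tag{17}$$

The solution exists and is unique by strong convexity.

Let $\tilde x^k$ be the result of (2a) for $g$, given the messages $\hat x^{k-1}+s^{k-1}$ and multipliers $\alpha^{k-1}+a^{k-1}$. Define

$$\zeta^k=x^k+s^k-\tilde x^k.$$

Then $(\tilde x^k)$ is exactly the run on $g$ with errors $\tilde e^k=e^k+\zeta^k$. Moreover, $\zeta^k$ is determined by $e^1,\dots,e^{k-1}$.

*Size of the multiplier difference.* Let $A_k=\|a^k\|_{L^+}$. At a short iteration, (17) reads

$$G_ks^k+\xi^k+a^k=0,$$

where $G_k$ is the average of $\nabla^2g$ over the segment from $x^k$ to $x^k+s^k$. Since $G_k\succeq H/2$,

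$$A_k^2-A_{k-1}^2\le2c_k\langle a^k,s^k\rangle\le-c_k\|s^k\|_H^2-2c_k\langle\xi^k,s^k\rangle\le c_k\|\xi^k\|_{H^{-1}}^2 .$$

Long iterations reset $A_k$ to zero, so

$$\max_kA_k^2\le\sum_{k\text{ short}}c_k\|\xi^k\|_{H^{-1}}^2.\tag{18}$$

At a short iteration we also have

$$A_k(A_k-A_{k-1})\le c_k\langle a^k,s^k\rangle\le c_k\Big(-\frac{\|a^k\|^2}M+\frac{\|a^k\|\,\|\xi^k\|}m\Big).$$

Thus $(1+\mu c_k)A_k\le A_{k-1}+Cc_k\|\xi^k\|$. With $\mu'=\mu/(1+\mu\eta)$, both types of iteration satisfy

$$A_k\le(1-\mu'\ell_k)A_{k-1}+C\ell_k\|\xi^k\|.$$

Since $\|\xi^k\|\le Cw$, induction and summation give

$$A_k\le Cw,\qquad\sum_k\ell_kA_{k-1}\le C\sum_k\ell_k\|\xi^k\|.\tag{19}$$

Define $Y_k=A_{k-1}+\|\xi^k\|+\|s^k\|+\|s^{k-1}\|$. At a short iteration,

$$\|s^k\|\le C(A_k+\|\xi^k\|)\le C(A_{k-1}+\|\xi^k\|).$$

At a long iteration, $\|s^k\|\le CA_{k-1}$. Consequently, $\ell_k\|s^{k-1}\|$ is at most $C\ell_k(A_{k-1}+\|\xi^{k-1}\|)$ if $k-1$ is short, and at most $C\ell_{k-1}A_{k-2}$ if $k-1$ is long. From (13) and (19),

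$$Y_k\le Cw,\qquad\mathbb E\sum_k\ell_kY_k=O(w).\tag{20}$$

*Size of the error shifts.* The map $x\mapsto\nabla g(x)+2c_kDx$ is $(m+2c_k)$-strongly monotone. Comparing its values at $x^k+s^k$ and $\tilde x^k$ gives

$$(m+2c_k)\|\zeta^k\|\le\big\|\nabla g(x^k+s^k)-\nabla q(x^k)+a^{k-1}+c_k(2Ds^k-Qs^{k-1})\big\|.$$

At a short iteration, the right side equals $c_k\|Q(s^k-s^{k-1})\|$ by (17). At a long iteration, it is at most $C(1+c_k)Y_k$. In both cases,

$$\|\zeta^k\|\le C\ell_kY_k.\tag{21}$$

Consider the laws of $(\tilde e^1,\dots,\tilde e^j,e^{j+1},\dots,e^K)$ for $j=0,\dots,K$. Conditionally on $e^1,\dots,e^{j-1}$, the laws with indices $j-1$ and $j$ differ only by a fixed translation $\zeta^j$ of $e^j$. Their total variation distance is therefore at most $\mathbb E\|\zeta^j\|_1/\sigma$. By (20) and (21),

$$d_{\rm TV}\big(\operatorname{law}(\tilde e),\operatorname{law}(e)\big)=O(w)=O(K^{-1/2}).\tag{22}$$

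### 4) Comparing the outputs

*Case 1: $\omega_k\ell_k>K^{-1/4}$ for some $k\ge2$.* In one $z$ coordinate of the run on $q$, raise every message at time $k-1$ by one, and keep all other messages fixed. Since $L\mathbf 1=0$, equation (15) shows that only the estimates at time $k$ change. They change by

$$\delta z_i^k=\frac{2c_kd_i}{p+2c_kd_i}\in[\ell_k/C,\,1].$$

The error shift has squared norm at most $2N$. By (14), an entry of the output has standard deviation at least $K^{-1/4}/C$. By the density bound, it lies within $\sqrt N\Delta=O(K^{-1/2})$ of its optimal value with probability $O(K^{-1/4})$. So (12) holds for large $K$.

*Case 2: $\omega_k\ell_k\le K^{-1/4}$ for all $k\ge2$.* The first iterate satisfies

$$z_i^1-z^\circ=-\frac{2c_1d_i}{p+2c_1d_i}\,z^\circ.$$

If $\ell_1>K^{-1/4}$ and $K$ is large, this vector has norm greater than $w_i$ at every node. Then $\xi^1=s^1=0$ and $Y_1=0$. Thus every $k$ with $Y_k\ne0$ satisfies $\omega_k\ell_k\le K^{-1/4}$, and hence

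$$\omega_k\ell_k\le K^{-1/8}\sqrt{\omega_k\ell_k}\le K^{-1/8}(\omega_k+\ell_k).$$

Recall that $\tilde x^k-x^k=s^k-\zeta^k$ and that $\ell_k=\eta$ at long iterations. By (21),

$$\sum_k\omega_kU(\tilde x^k-x^k)=\sum_{k\text{ short}}\omega_kU(s^k)+Z,\qquad|Z|\le C\sum_k\omega_k\ell_kY_k.$$

It follows from (20) that $\mathbb E|Z|=O(K^{-1/8}w)$.

To bound the remaining sum, let $\chi$ be the stacked vector whose block at node $i$ is $(y,z,u,v)=(0,0,1,\beta_i)$. Directly from the definitions,

$$\chi^THs=pNU(s),\qquad\chi^T\nabla b=0,\qquad\chi^TL\chi=\beta^TL\beta=\rho N\bar d.$$

Taking the inner product of (17) with $\chi$ gives $pNU(s^k)=-\chi^Ta^k$. Hence $U(s^k)^2\le\rho\bar dA_k^2/(p^2N)$ at short iterations. By (13) and (18),

$$\mathbb E\max_{k\text{ short}}U(s^k)^2\le6\cdot10^{-4}\varepsilon\tau w^2=0.15\,\Delta^2 .$$

By Markov's inequality, the values of $U$ at the two outputs differ by at most $2\Delta$ with probability at least $0.85-O(K^{-1/8})$. On this event, (11) forces at least one of the coupled runs to fail. By (22), replacing $\tilde e$ with $e$ changes the failure probability on $g$ by $O(K^{-1/2})$. This proves (12).

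### 5) The problem in dimension $n$

Take $B=\lfloor n/10\rfloor\ge n/20$ disjoint groups of ten coordinates. In each group, give node $i$ the function $q_i$ on five coordinates and $g_i$ on the other five. On each remaining coordinate $t$, use $mt^2/2$. The resulting problem lies in $\mathcal F$ and does not depend on the policy.

Iteration (2) decouples over these blocks. By (12), under every policy each group has squared error at least $N\Delta^2$ with probability at least $1/4$. Therefore

$$\mathbb E\|\bar x-x^*\|^2\ge BN\Delta^2/4.$$

With (9), this proves (6) for $\gamma=\gamma_0/320$. ∎

## Appendix C: Proof of Theorem 4

Use the problem just constructed. The errors of its $B$ groups are i.i.d. vectors in $\mathbb R^{10NK}$. For a policy $(c,\omega)$, let $\mathcal S_{c,\omega}$ be the set of error vectors for which a group has squared error at least $N\Delta^2$. Each of these sets has probability at least $1/4$.

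The gradients of $q_i$ and $g_i$ are semialgebraic, and (2) determines the iterates uniquely. By the Tarski–Seidenberg theorem, the set

$$\{(c,\omega,e):e\in\mathcal S_{c,\omega}\}$$

is semialgebraic. The fibers of a semialgebraic set form a family of finite Vapnik–Chervonenkis dimension [20, Chapter 5]. For such a family, empirical frequencies of i.i.d. samples converge in probability to the true probabilities, uniformly over the family [21].

Our family does not depend on $B$. Hence, for large $B$, with probability at least $1/2$, every policy has squared error at least $N\Delta^2$ on at least $B/8$ groups. The infimum over policies is a semialgebraic function of the errors, so it is measurable. Its expectation is at least

$$BN\Delta^2/16\ge nN\Delta^2/320,$$

and (9) completes the proof. ∎

## Appendix D: Proof of Proposition 1

Translate as in Appendix A, so that $\nabla f(x)=Hx$, where $H$ is block diagonal with blocks $mI\preceq H_i\preceq MI$.

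**(i)** By Theorem 1 and (2), the vectors $x^k$, $\hat x^k$ and $\alpha^k$ are $O(1)$. Let $\bar e=K^{-1}\sum_ke^k$. Average (2c) over time. Also sum (2a) over the nodes and average over time. We obtain

$$L(\bar x+\bar e)=O(1/K),\qquad\sum_iH_i\bar x_i=2c\sum_id_i\bar e_i+O(1/K).$$

With $\bar H=\sum_jH_j$, these equations give

$$\bar x_i=-\bar e_i+\bar H^{-1}\sum_j(H_j+2cd_jI)\bar e_j+O(1/K).$$

Stacked over $i$, the first term has mean square $nN\sigma^2/K$. Since $(H_j+2cd_jI)^2\preceq4MH_j$, the second has mean square at most

$$4NM\sigma^2\operatorname{tr}(\bar H^{-1})/K\le4n\kappa\sigma^2/K.$$

The claim follows from $(\sqrt N+2\sqrt\kappa)^2\le5(N+\kappa)$.

**(ii)** Here let $T=\lfloor K/(J+1)\rfloor$. Use $c_k=1/(\mu k)$ for the first $T_0=K-JT$ iterations. Then, for $j=1,\dots,J$, use the penalty $2^{-j}/(\mu T)$ for $T$ iterations. For large $K$ this schedule is nonincreasing and $\sum_kc_k^2=O(1)$, so (7) applies.

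Put $\theta^k=H^{-1/2}\alpha^k$ and $\Lambda=H^{-1/2}LH^{-1/2}$. Then $\theta^k$ lies in the range of $\Lambda$, and

$$\theta^k=(I-c_k\Lambda)\theta^{k-1}+c_k\Lambda H^{1/2}e^k+O(c_k^2).$$

Consider the component along a unit eigenvector with eigenvalue $\nu>0$. We have $\mu\le\nu\le\lambda_N/m\le2^J\mu$. Start the recursion at $k=2^J$, after which $c_k\nu\le1$. For $2^J\le k\le T_0$,

$$\prod_{k<t\le T_0}(1-c_t\nu)\le k/T_0.$$

The starting value and all remainders therefore contribute $O(K^{-1}\log K)$ at time $K$.

The errors contribute variance at most $M\sigma^2V_k$, where $V_{2^J}=0$ and

$$V_k=(1-c_k\nu)^2V_{k-1}+c_k^2\nu^2.$$

In the first phase, induction gives $V_k\le c_k\nu$, because $(1-c_k\nu)c_{k-1}\le c_k$.

Let $t_j=2^{-j}\nu/\mu$, and let $V_{(j)}$ be the value at the end of stage $j$, counting the first phase as stage zero. Then

$$TV_{(0)}\le t_0,\qquad TV_{(j)}\le e^{-2t_j}\,TV_{(j-1)}+t_j .$$

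Since $e^{-2t}(1+2t)\le1$, induction gives $TV_{(j)}\le1+t_j$. In particular, $TV_{(J)}\le2$.

Summing over at most $nN$ eigenvectors yields $\mathbb E\|\theta^K\|^2\le(2+o(1))nNM\sigma^2/T$. Finally, $x^K=-H^{-1/2}\theta^K+O(1/K)$, which proves the claim. ∎
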